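# ADAPTIVE FINITE-SAMPLE CONFIDENCE ENVELOPES FOR MULTIVARIATE DENSITIES WITH CONVEX LEVEL SETS

Claude

*Autonomous unpublished manuscript*

Convexity of its level sets is enough to bound a density on $\mathbf R^d$ from both sides, at all points at once, with guaranteed coverage at every sample size. We construct such an envelope without a bandwidth. Every valid envelope is infinite at a mode with high probability, so we measure integrated width over a bounded convex set, after truncating the upper bound at a level that the density reaches on a subset of positive volume. For every bounded density with convex level sets, continuous or not, this width is $O_P((\log n/n)^{2/(d+5)})$. If the level sets are dilates of one polytope about an interior point, it is $O_P((\log n/n)^{1/3})$ in every dimension. Both rates follow from one finite-sample bound involving the Macbeath regions of the level sets. We prove a matching lower bound, up to an additive $O(n^{-2/5})$, for every valid envelope at each density satisfying a weak concavity condition, which all log-concave densities satisfy. In particular, neither rate can be improved, even in the logarithm.

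## 1. Introduction

Two-sided confidence statements about a density require some prior restriction [7]. Hengartner and Stark [13] showed that on the line unimodality suffices. Their envelope has finite-sample coverage, and their main rate theorem (Theorem 7.1 with Corollary 7.2) bounds its width by a multiple of $(\log n/n)^{\varrho/(2\varrho+1)}$ at a nonmodal interior point with Hölder exponent $\varrho$. The bandwidth must be matched to $\varrho$, and the bound is asserted with positive limiting probability. Their bound on integrated width (Corollary 7.3) omits a set of small positive measure.

The univariate theory has advanced since. Dümbgen [8] and Davies and Kovac [6] developed other confidence regions for densities with few modes. Dümbgen [9] obtained adaptive rates and sharp constants for monotone and convex functions in white noise. Walther, Ali, Shen and Boyd [21] treated log-concave densities. Cai, Low and Xia [4] measured shape-restricted confidence intervals against the best length possible at each individual function, a standard we also adopt.

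In several dimensions the closest work is that of Datta, Mukherjee and Sen [5], on coordinatewise monotone and convex functions in white noise. Their method needs kernels whose bias has a known sign throughout the class. We study the direct analog of unimodality: all level sets are convex. This class is not convex, its members can jump, and the directions in which they decrease are unknown. Convex contours have been estimated by Hartigan [12] and Polonik [18], and quasiconvex regression functions by Mukherjee, Patra, Johnson and Morita [17]. We know of no earlier finite-sample confidence envelope for this class when $d\ge2$.

We extend the unimodal theorem of [13] to every dimension, removing the bandwidth and the exceptional set (Theorems 3.1 and 4.1 and Corollaries 4.2 and 4.3). We then show that, at each fixed density in a large subclass, no valid envelope has truncated integrated width of smaller order (Theorem 5.1 and Corollary 5.2).

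*Assumptions and conditions.*

**A1.** $X_1,\dots,X_n$ are iid with distribution $F$ and density $f:\mathbf R^d\to[0,\infty]$. Also $n\ge2$ and $0<\alpha<1/2$.

**A2.** $K_t=\{x:f(x)\ge t\}$ is convex for every $t>0$.

Let $\mathscr U$ be the class of densities satisfying A2. A pair $(L,U)$ of jointly measurable functions of $x$ and the data is an *honest envelope* if

$$\mathbf P_f\{L(x)\le f(x)\le U(x)\text{ for all }x\}\ge1-\alpha\qquad\text{for every }f\in\mathscr U.$$

We write $\lambda=\log n$, and $|A|$ for the volume of a set $A$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and $\alpha$.

## 2. A confidence region based on ellipsoids

As in [7, 13], we begin with a confidence region for $F$ and then apply the shape restriction. Let $F_n$ be the empirical measure, and let $E$ range over closed ellipsoids of positive volume. These are defined by quadratic inequalities, so their Vapnik–Chervonenkis dimension is at most $V=(d+1)(d+2)/2$. Put

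$$\varepsilon(\beta)=2\sqrt{\{V\log(2n+1)+\log(8/\beta)\}/n}.$$

The relative deviation inequalities of Vapnik and Chervonenkis [3, Theorem 5.1] state that each of

$$F(E)-F_n(E)\le\varepsilon(\beta)\sqrt{F(E)},\qquad F_n(E)-F(E)\le\varepsilon(\beta)\sqrt{F_n(E)}$$

holds for all $E$ with probability at least $1-\beta/2$. Hence the event

$$\mathscr D(\beta)=\Big\{\sup_E\big|\sqrt{F_n(E)}-\sqrt{F(E)}\big|\le\varepsilon(\beta)\Big\}$$

has probability at least $1-\beta$. On $\mathscr D(\alpha)$, the average of $f$ over each $E$ lies between

$$l(E)=\frac{\big(\sqrt{F_n(E)}-\varepsilon(\alpha)\big)_+^2}{|E|}\qquad\text{and}\qquad u(E)=\frac{\big(\sqrt{F_n(E)}+\varepsilon(\alpha)\big)^2}{|E|}.$$

## 3. From averages to envelopes

Let $\mathscr H(x)$ be the family of open half-spaces with $x$ on their boundary. For $0<\theta\le1$, let $E_{x,\theta}=(1-\theta)x+\theta E$. Define

$$\gamma^-(x)=\inf_{H\in\mathscr H(x)}\ \sup_{E\subset H}\,l(E),\tag{1}$$

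$$\gamma^+(x)=\inf\Big\{u(E_{x,\theta}):\ E,\theta\text{ satisfy }u(E_{x,\theta})<\inf_{y\in E}\gamma^-(y)\Big\},\tag{2}$$

with $\inf\varnothing=\infty$. Formula (1) resembles Tukey's half-space depth [20]. Formula (2) looks for a region of low density between $x$ and a region where the density is certified to be higher.

**THEOREM 3.1.** *The envelope $(\gamma^-,\gamma^+)$ is honest.*

PROOF. The convex set $\{f>f(x)\}$ does not contain $x$. By separation,

$$\text{for every }x\text{ there is }H\in\mathscr H(x)\text{ on which }f\le f(x).\tag{3}$$

Thus $\gamma^-\le f$ everywhere on $\mathscr D(\alpha)$. By A2, $f\ge\min\{f(x),\inf_Ef\}$ on $E_{x,\theta}$. On the same event, therefore, $u(E_{x,\theta})\ge\min\{f(x),\inf_E\gamma^-\}$. For a pair $E,\theta$ admitted in (2), this forces $f(x)\le u(E_{x,\theta})$. ∎

REMARK. The construction is affine equivariant. A comparison of $\gamma^\pm(x)$ with a number is a first-order formula over the reals in $O(n)$ polynomials, whose degrees and number of quantified variables depend only on $d$. The envelope is therefore semialgebraic, hence measurable. For fixed $d$, such a comparison takes polynomially many arithmetic operations by quantifier elimination [2].

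## 4. Rates of convergence

**4.1. *A finite-sample bound.*** If $f$ is maximal at $x$, resetting $f(x)=\infty$ preserves both A2 and $F$. Every honest envelope then has $U(x)=\infty$ with probability at least $1-\alpha$. We therefore fix a level $\tau$ and disregard the part of the envelope lying above both $\tau$ and $f$:

$$W_{T,\tau}(L,U)=\int_T\big[\min\{U,\max(f,\tau)\}-L\big]_+\,dx.$$

The largest subset of $K_t$ symmetric about $x$ is the *Macbeath region* [16]

$$M_t(x)=K_t\cap(2x-K_t),\qquad m_t(x)=|M_t(x)|\le1/t.$$

When $0<f(x)<\infty$, define

$$\omega_n(x)=\inf\Big\{\delta\in(0,f(x)):\ \delta^2\,m_{f(x)-\delta}(x)\ge f(x)\frac{\lambda}{n}\Big\}.\tag{4}$$

The left side of the inequality is nondecreasing in $\delta$. If the set is empty, or if $f(x)\in\{0,\infty\}$, put $\omega_n(x)=f(x)$. Thus $\omega_n\le f$, and $\omega_n>0$ wherever $f>0$.

**THEOREM 4.1.** *Let $f\in\mathscr U$. On the event $\mathscr D(1/n)$, which has probability at least $1-1/n$,*

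$$\gamma^-(x)\ge f(x)-C\omega_n(x)\qquad\text{whenever }f(x)<\infty.\tag{5}$$

*On the same event, for every bounded convex $T$ and every $\tau>0$ with $|T\cap K_\tau|>0$,*

$$W_{T,\tau}(\gamma^-,\gamma^+)\le C\,\frac{|T|}{|T\cap K_\tau|}\int_T\omega_n\,dx.\tag{6}$$

**4.2. *Explicit rates.*** The first consequence needs no smoothness. The set $T$ may contain modes, jumps and the boundary of the support.

**COROLLARY 4.2.** *Let $f\in\mathscr U$, and suppose $f\le\bar f$, with $0<\bar f<\infty$, on a bounded convex set $T$ of positive volume. Then*

$$\int_T\omega_n\,dx\le C\,\bar f|T|\left(\frac{\log n}{n\bar f|T|}\right)^{2/(d+5)}.\tag{7}$$

*Suppose $f(x)=\varphi(\|x\|_P)$, where $\varphi$ is bounded and nonincreasing and $\|\cdot\|_P$ is the gauge of a polytope with $0$ in its interior. Then $\int_T\omega_n=O((\log n/n)^{1/3})$.*

By (6), these are also bounds on the order of $W_{T,\tau}(\gamma^-,\gamma^+)$. The same envelope adapts to local smoothness, and here no truncation is needed.

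**COROLLARY 4.3.** *Let $f\in\mathscr U$. The following hold on $\mathscr D(1/n)$ for all large $n$, with constants $C'$ not depending on $n$.*

(a) *If $0<f(y)<\operatorname{ess\,sup}f$ and $|f(x)-f(y)|=O(\|x-y\|^\varrho)$ as $x\to y$, where $\varrho>0$, then*
$$\gamma^+(y)-\gamma^-(y)\le C'(\log n/n)^{\varrho/(2\varrho+d)}.$$

(b) *If $f$ is $C^2$ near a compact set $S$ and $\nabla f\ne0$ on $S$, then*
$$\sup_S(\gamma^+-\gamma^-)\le C'(\log n/n)^{2/(d+5)}.$$

(c) *If $0<\sigma<\tau<\operatorname{ess\,sup}f$ and a compact set $S$ misses the closure of $K_\sigma$, then $\gamma^+<\tau$ on $S$. Truncation at $\tau$ thus has no effect on $S$.*

The proofs are in the Appendix.

## 5. Optimality at individual densities

The lower bound needs one condition on $f$ beyond A2. Let $B\ge2$. Call a level $t$ *$B$-steady* if there is a concave function $\psi$ on $K_t$ with

$$\psi\le\min(f-t,\,t)\le B\psi\qquad\text{on }K_t.\tag{8}$$

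Call a point $x$ *$B$-steady* if $0<f(x)<\infty$ and every level in $[(1-1/B)f(x),f(x))$ is $B$-steady. Here are two sufficient conditions.

1. Suppose $f^s$ is convex on $\{f>0\}$ for some $s<0$. A constant multiple of $t\{1-(f/t)^s\}$ satisfies (8). All points with $0<f<\infty$ are then $B$-steady, with $B$ depending only on $s$. This covers all log-concave and multivariate $t$ densities.

2. Suppose $f\in\mathscr U$ is continuous, and is $C^1$ with nonzero gradient on $\{0<f<\max f\}$. The gradient norm is then bounded above and below on each shell $\{t_1\le f\le t_2\}$ with $0<t_1<t_2<\max f$. Hence $\min(f-t,t)$ is comparable on $K_t$ to the concave function $\operatorname{dist}(\cdot,\partial K_t)$, uniformly for $t$ in compact subintervals of $(0,\max f)$. All points of a given shell are therefore $B$-steady for one $B$.

**THEOREM 5.1.** *There are $c,C,n_0$, depending only on $d,\alpha,B$, with the following property. Let $n\ge n_0$ and $f\in\mathscr U$, let $T$ be a measurable set of $B$-steady points, and let $(L,U)$ be any honest envelope. Then*

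$$\mathbf P_f\{L(x)\le f(x)-c\,\omega_n(x)\ \text{ and }\ U(x)\ge f(x)\}\ge\tfrac12-\alpha\tag{9}$$

*for all $x\in T$ outside a set $Z$ with $\int_Z\omega_n\le Cn^{-2/5}$. Consequently, for every $\tau>0$,*

$$\mathbf E_fW_{T,\tau}(L,U)\ge c\int_T\omega_n\,dx-Cn^{-2/5}.\tag{10}$$

The competitor may be designed with $f$ in mind, provided it is honest over $\mathscr U$.

**COROLLARY 5.2.** *Fix $f\in\mathscr U$, a bounded convex $T$, and $\tau>0$ with $|T\cap K_\tau|>0$. Suppose that almost every point of $T\cap\{f>0\}$ is $B$-steady for one $B$, and that $f$ is differentiable with nonzero gradient on a subset of $T$ of positive volume. Then, as $n\to\infty$,*

$$\mathbf E_fW_{T,\tau}(\gamma^-,\gamma^+)\ \asymp\ \inf_{(L,U)\text{ honest}}\mathbf E_fW_{T,\tau}(L,U)\ \asymp\ \int_T\omega_n\,dx.$$

*The common order is:*

(a) *$(\log n/n)^{2/(d+5)}$, if in addition $f$ is bounded on $T$ and, on some nonempty open subset of $T$, is $C^2$ with $\nabla f\neq0$ and Hessian negative definite on $(\nabla f)^\perp$;*

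(b) *$(\log n/n)^{1/3}$, if in addition $f$ has the polytopal form in Corollary 4.2.*

Case (a) includes every nondegenerate normal density, so the rate in (7) is sharp. Case (b) includes $2^{-d}\exp(-\sum|x_i|)$.

## 6. Discussion

**6.1. *The univariate case.*** For $d=1$, Corollary 4.3(a) gives the rate of [13] for all $\varrho$ at once, with probability tending to one. For bounded unimodal densities, Corollaries 4.2 and 4.3(c) give the $L_1$ rate of [13] with no exceptional set. Adaptation to smoothness on the line is a known phenomenon [8, 9]. The main contribution here is the theory for $d\ge2$, where the optimal width depends on the geometry of the contours.

**6.2. *Contours and weights.*** On $\mathscr D(\alpha)$ we have $\{\gamma^-\ge t\}\subset K_t\subset\{\gamma^+\ge t\}$ for all $t$. This gives simultaneous confidence regions for all level sets. If instead $f/w$ has convex level sets, for a known positive, locally integrable $w$, replace $|E|$ by $\int_Ew$. The proof of Theorem 3.1 then gives an honest envelope for $f/w$.

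**6.3. *Limitations.*** The constants are not optimized, and quantifier elimination is not proposed as a practical algorithm. The lower bound is proved only at steady points. We do not treat the extension to several modes that [13] gives on the line.

## APPENDIX

**Proofs of the results in Sections 4 and 5.** We write $\omega=\omega_n$.

**A.1. *Convex sets.*** We use three known facts.

- By John's theorem, a bounded convex set of volume $v>0$ contains an ellipsoid of volume at least $d^{-d}v/2$ [19].
- If a convex body has centroid $a$ and contains $b$, it contains $a-(b-a)/d$ [19].
- In a convex body of volume 1, the union of all caps (intersections with half-spaces) of volume at most $v$ has volume at most $Cv^{2/(d+1)}$.

The third fact is trivial for $d=1$. For $d\ge2$ it combines the comparison of this union with the volume missed by a random polytope [1] and Groemer's theorem that ellipsoids maximize the expected missed volume [11].

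Part (a) of the next lemma is a version of the classical comparison between caps and Macbeath regions [1, 10].

**LEMMA A.1.** *Let $K$ be bounded and convex, and put $M(x)=K\cap(2x-K)$.*

(a) *For each interior point $x$ there is an open half-space $H\ni x$ such that $x-(y-x)/(d+1)\in K$ for all $y\in K\cap H$. In particular, $(K\cap H)-x\subset(d+1)(M(x)-x)$.*

(b) *$|\{x\in K:|M(x)|\le v\}|\le C|K|^{(d-1)/(d+1)}v^{2/(d+1)}$.*

(c) *If $I\subset K$ is convex and $|I|>0$, then $K-K\subset2d(|K|/|I|)(I-I)$.*

PROOF. (a) Take $x=0$, and let $a$ be the centroid of the polar body $K^\circ$. For $b\in K^\circ$, the point $b'=a-(b-a)/d$ is in $K^\circ$. If $y\in K$ and $\langle a,y\rangle>-1/(d+1)$, then

$$\langle b,-y\rangle=d\langle b',y\rangle-(d+1)\langle a,y\rangle<d+1.$$

This holds for all $b\in K^\circ$, so $-y/(d+1)$ is interior to $K$. Take $H=\{y:\langle a,y\rangle>-1/(d+1)\}$. If $a=0$, any open half-space containing $0$ works.

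(b) By (a), an interior point with $|M(x)|\le v$ lies in a cap of volume at most $(d+1)^dv$. Apply the third fact and rescale.

(c) Fix a direction. Let $\ell_I,\ell_K$ be the suprema of the chord lengths in that direction, and let $p_I\le p_K$ be the $(d-1)$-volumes of the projections along it. Then $|I|\le\ell_Ip_I$. Chord length is a nonnegative concave function on the projection, so $|K|\ge\ell_Kp_K/d$. Thus $\ell_K\le d(|K|/|I|)\ell_I$ in every direction, which proves (c). ∎

**A.2. *Two local inequalities.***

**LEMMA A.2.** *On $\mathscr D(1/n)$, the following holds for all $x,z$, all $\theta\in(0,1]$ and all $t>0$ with $m_t(z)>0$. With $\Delta=\sqrt{\lambda/(nm_t(z))}$,*

$$\gamma^-(z)\ge t-C\sqrt t\,\Delta,\tag{11}$$

$$\min\{\gamma^+(x),t\}\le f((1-\theta)x+\theta z)+C\theta^{-d/2}\sqrt t\,\Delta.\tag{12}$$

PROOF. Since $\varepsilon(\alpha)+\varepsilon(1/n)\le C\sqrt{\lambda/n}$, every ellipsoid satisfies

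$$\sqrt{l(E)}\ge\inf_E\sqrt f-C\sqrt{\frac{\lambda}{n|E|}},\qquad\sqrt{u(E)}\le\sup_E\sqrt f+C\sqrt{\frac{\lambda}{n|E|}}.\tag{13}$$

Put $M=M_t(z)$. Every $H\in\mathscr H(z)$ contains half the volume of $M$, so $H\cap M$ contains an ellipsoid of volume at least $c|M|$. By (13),

$$\sqrt{\gamma^-(z)}\ge\sqrt t-C\Delta,\tag{14}$$

which gives (11).

Next let $M'=(z+M)/2$, and take $y=(z+z')/2$ with $z'\in M$. The set $(M+z')/2$ lies in $K_t$ and is symmetric about $y$, so $m_t(y)\ge2^{-d}|M|$. Applying (14) at $y$ gives $\sqrt{\gamma^-}\ge\sqrt t-C\Delta$ throughout $M'$.

The set $(1-\theta)x+\theta M'$ is symmetric about $y_0=(1-\theta)x+\theta z$ and has volume $(\theta/2)^d|M|$. Half of it lies in the half-space supplied by (3) at $y_0$. That half contains an ellipsoid of volume at least $c\theta^d|M|$, which has the form $E_{x,\theta}$ with $E\subset M'$. Hence

$$\sqrt{u(E_{x,\theta})}\le\sqrt{f(y_0)}+C\theta^{-d/2}\Delta.$$

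By (2), $\min\{\gamma^+(x),\inf_E\gamma^-\}\le u(E_{x,\theta})$. So $q=\min\{\gamma^+(x),t\}$ satisfies $\sqrt q\le\sqrt{f(y_0)}+C\theta^{-d/2}\Delta$. Finally, $q-f(y_0)\le2\sqrt t\,(\sqrt q-\sqrt{f(y_0)})_+$, which gives (12). ∎

**A.3. *Proving Theorem 4.1.*** If $\omega(z)<\delta<f(z)$, the level $t=f(z)-\delta$ has $\sqrt t\,\Delta\le\delta$ by (4). Apply Lemma A.2 with $\theta=1/2$ and let $\delta\downarrow\omega(z)$. This gives (5), and also

$$\min\{\gamma^+(x),f(z)\}\le f\Big(\frac{x+z}2\Big)+e(z)\qquad\text{for all }x,z,\tag{15}$$

where $e=C\omega$. Both inequalities are trivial when $\omega(z)=f(z)$, provided $C\ge1$.

The integrand of $W_{T,\tau}$ is at most $(f-\gamma^-)_++(\min(\gamma^+,\tau)-f)_+$. The first term is covered by (5). We bound the integral of the second using only (15) and A2.

Choose the origin in $T\cap K_\tau$ so that $e_0=e(0)\le|T\cap K_\tau|^{-1}\int_Te$. Then

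$$\int_T(\min(\gamma^+,\tau)-f)_+\le e_0|T|+\int_0^{(\tau-e_0)_+}\big|\{x\in T:f(x)<t,\ \gamma^+(x)>t+e_0\}\big|\,dt.\tag{16}$$

It suffices to bound the last integral by $2^{2d+1}\int_Te$. We do so in polar coordinates, one ray at a time. Identify the ray with $[0,\infty)$, let $J$ be its intersection with $T$, and put $\nu(dy)=y^{d-1}dy$. For $0<t<\tau-e_0$, define

$$a(t)=\sup\{y\in J:f(y)\ge t\},\qquad b(t)=\sup\{y\in J:\gamma^+(y)>t+e_0\},\qquad r=(b-a)_+,$$

where $\sup\varnothing=0$. The set in (16) meets the ray within $[a,a+r]$.

If $x\in J$ and $\gamma^+(x)>t+e_0$, then (15) with $z=0$ gives $f(x/2)>t$. Hence $b\le2a$, so $r\le a$ and

$$\nu([a,a+r])\le2^{d+1}\nu((a,a+r/4)).$$

By Fubini's theorem, the ray contributes at most $2^{d+1}\int h\,d\nu$, where $h(y)$ is the Lebesgue measure of

$$\{t\in(0,\tau-e_0):\ a(t)<y<a(t)+r(t)/4\}.$$

We now compare the distribution functions of $h$ and $e$. Suppose $h(y)>s>0$. Every $t$ in the last set exceeds $f(y)$, so one of them exceeds $f(y)+s$. Fix that $t$, and let $z\in(a-r/3,a)$. Then $f(z)\ge t$ and $(b+z)/2>a+r/3>y$. We can therefore choose $x\in J$ with $\gamma^+(x)>t$ and $(x+z)/2>y$. Since $f(y)<f(0)$, A2 implies $f((x+z)/2)\le f(y)$. Now (15) gives

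$$e(z)\ge t-f(y)>s\qquad\text{for all }z\in(a-r/3,a).$$

Let $(p,q)$ be the component of the interior of $\{z\in J:e(z)>s\}$ containing this interval. Then $y\in(p,2q-p)$. The substitution $z\mapsto2z-p$ shows that $\nu((p,2q-p))\le2^d\nu((p,q))$. Summing over components gives

$$\nu\{h>s\}\le2^d\,\nu\{z\in J:e(z)>s\}.$$

Integrating over $s$ and then over rays proves (6). ∎

**A.4. *Proving Corollaries 4.2 and 4.3.*** Suppose $x\in T$ and $\omega(x)>\delta>0$. By (4), $m_t(x)<v=\bar f\lambda/(n\delta^2)$ for all $t\in[f(x)-\delta,f(x)]$. The Macbeath region of $x$ in $K_t\cap T$ is contained in $M_t(x)$. Lemma A.1(b) and Fubini's theorem give

$$\delta\,|\{x\in T:\omega(x)>\delta\}|\le\int_0^{\bar f}|\{x\in K_t\cap T:m_t(x)<v\}|\,dt\le C\bar f|T|(v/|T|)^{2/(d+1)}.$$

With $\rho=\{\lambda/(n\bar f|T|)\}^{2/(d+5)}$, this reads

$$|\{x\in T:\omega(x)>\delta\}|\le C|T|\,(\bar f\rho/\delta)^{(d+5)/(d+1)}.$$

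Integrate over $\delta>\bar f\rho$, and use the bound $|T|$ for smaller $\delta$. This proves (7).

In the rest of this subsection, constants may depend on $f$ and on the fixed sets, points and levels.

For the polytopal case, triangulate the boundary of $P$. On each of the resulting cones, choose linear coordinates in which the cone is the positive orthant and $\|x\|_P=\sum x_i$. For $x$ interior to the cone and $0<\eta\le1$, consider

$$\Big\{x+h:\ |h_i|\le x_i\text{ for all }i,\ \ \Big|\sum h_i\Big|\le\eta\sum x_i\Big\}.$$

This set is symmetric about $x$, and $f\ge f((1+\eta)x)$ on it. Its volume is at least $c\eta\prod x_i$, because a sum of independent symmetric uniform variables has a symmetric unimodal density. Thus (4) yields

$$\omega(x)\le f(x)-f((1+\eta)x)+C\Big(\frac{\lambda}{n\eta\prod x_i}\Big)^{1/2}.$$

The difference on the right is nonnegative and integrates over $\mathbf R^d$ to $1-(1+\eta)^{-d}\le d\eta$. The function $\prod x_i^{-1/2}$ is integrable on bounded subsets of the orthant. Taking $\eta=(\lambda/n)^{1/3}$ completes the proof of Corollary 4.2.

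For Corollary 4.3(a), put $\eta=(\lambda/n)^{1/(2\varrho+d)}$. At $t=f(y)-C\eta^\varrho$ we have $m_t(y)\ge c\eta^d$, so (11) gives $\gamma^-(y)\ge f(y)-C\eta^\varrho$. Fix $\tau\in(f(y),\operatorname{ess\,sup}f)$ and an interior point $z$ of $K_\tau$. Then (12) with $t=\tau$ and $\theta=\eta$ gives

$$\min\{\gamma^+(y),\tau\}\le f(y)+C\eta^\varrho.$$

The right side is eventually below $\tau$, which proves (a).

For (b), put $\rho=(\lambda/n)^{2/(d+5)}$. For $z$ in a small compact neighborhood of $S$ and for small $h$, Taylor's theorem gives $f(z\pm h)\ge f(z)-C(|h_1|+\|h\|^2)$. Here $h_1$ is the component of $h$ along $\nabla f(z)$. Thus $m_{f(z)-\delta}(z)\ge c\delta^{(d+1)/2}$ for small $\delta$, and $\omega\le C\rho$ on that neighborhood. By (5), $\gamma^-\ge f-C\rho$ on $S$.

For $x\in S$, take $z=x+D\rho\nabla f(x)/\|\nabla f(x)\|$. If $D$ is a sufficiently large constant, then $f(z)-f((x+z)/2)>e(z)$ for large $n$. So (15) forces $\gamma^+(x)\le f((x+z)/2)+e(z)\le f(x)+C\rho$.

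For (c), fix an interior point $z$ of $K_\tau$. Fix $\theta>0$ so small that $(1-\theta)x+\theta z\notin K_\sigma$ for all $x\in S$. Then (12) gives $\min(\gamma^+,\tau)\le\sigma+o(1)$ uniformly on $S$. ∎

**A.5. *Proving Theorem 5.1.*** We lower $f$ on many nearly disjoint caps and mix sparsely over them. Cap perturbations are familiar in lower bounds under convexity (for example, [15]), and sparse mixtures in detection problems [14]. In this subsection, constants and $o(1)$ terms depend only on $d,\alpha,B$.

*Step 1. One cap.* Put $D=B(d+2)$ and $C_0=8(d+1)^d$. Choose $\kappa>0$ with

$$\kappa D\le\tfrac14,\qquad16D^2\kappa^2C_0\le\frac1{480d}.\tag{17}$$

For $x\in T$, put $\delta_x=\kappa\omega(x)$ and $t_x=f(x)-\delta_x$. The level $t_x$ is $B$-steady and at least $f(x)/2$. Discard the null set $\bigcup\partial K_t$, the union being over positive rational $t$. Every remaining $x$ is interior to $K_{t_x}$. That set is bounded, since it is convex with finite positive volume.

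Let $H_x$ be given by Lemma A.1(a), and put $A_x=K_{t_x}\cap H_x$. For $y\in A_x$ we have $x=\{y+(d+1)y'\}/(d+2)$ with $y'\in K_{t_x}$. The nonnegative concave function in (8) therefore satisfies $\psi(y)\le(d+2)\psi(x)$. Hence $\min(f(y)-t_x,t_x)\le D\delta_x<t_x$, and so

$$0\le f-t_x\le D\delta_x\quad\text{and}\quad f(x)/2\le f\le2f(x)\qquad\text{on }A_x.\tag{18}$$

Let $g_x$ equal $\min(f,t_x)$ on $H_x$ and $f$ elsewhere. Each level set of $g_x$ is either $K_t$ or $K_t\setminus H_x$, so it is convex. Write $g_x=f(1-\phi_x)$, where $\phi_x=(1-t_x/f)1_{A_x}$.

Fix an integer $j\ge0$. Through Step 4 we consider only points with $2^{-j-1}<\omega(x)/f(x)\le2^{-j}$. Put

$$p=4^j\lambda/n,\qquad\zeta=2D\kappa2^{-j}\le1/2.$$

Letting $\delta\uparrow\omega(x)$ in (4) gives $m_{t_x}(x)\le f(x)\lambda/(n\omega(x)^2)\le4p/f(x)$. By Lemma A.1(a) and (18),

$$F(A_x)\le C_0p,\qquad|A_x|\le|A_x-A_x|\le Cp/f(x),\qquad0\le\phi_x\le\zeta.\tag{19}$$

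Let $Z_j$ be the set of these points at which $\mathbf P_f\{L(x)\le f(x)-\delta_x/2\}<1/2$. We claim that, for $n\ge n_0$,

$$F(Z_j)\le n^{1/6}p.\tag{20}$$

Suppose not. Then in particular $p<n^{-1/6}$.

*Step 2. Many caps.* Put $k=\lceil n^{1/(30d)}\rceil$ and $\eta=k^{-3}$. Suppose $I=A_x\cap A_{x'}$ has $F(I)>\eta p$. By (18) and (19), $f(x')\le4f(x)$ and $|I|\ge c\eta|A_{x'}|$. Applying Lemma A.1(c) to $I\subset A_{x'}$ gives

$$x'\in x+C\eta^{-1}(A_x-A_x).$$

For a given $x$, all such $x'$ therefore lie in a set of $F$-measure at most $C\eta^{-d}p$. Since $k\eta^{-d}=k^{3d+1}=O(n^{2/15})=o(n^{1/6})$, we can choose $x_1,\dots,x_k\in Z_j$ successively so that

$$F(A_i\cap A_l)\le\eta p\qquad(i\ne l).\tag{21}$$

Here and below, the subscript $i$ stands for $x_i$.

For $S\subset\{1,\dots,k\}$, let $g_S=\min_{i\in S}g_i$, with $g_\varnothing=f$, and let $f_S=g_S/\int g_S$. Minima preserve convexity of level sets, so $f_S\in\mathscr U$. Since $kp=o(1)$, for large $n$ and every $i$,

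$$1-\int g_S\le k\zeta C_0p\le\frac{\zeta}{8D}\le\frac{\delta_i}{2f(x_i)}.$$

It follows that $f_S(x_i)\le f(x_i)-\delta_i/2$ for $i\in S$.

Define the random set $R=\{i:L(x_i)>f(x_i)-\delta_i/2\}$, and put $\beta=(1/2-\alpha)/2$. The definition of $Z_j$ gives $\mathbf E_f\#R>k/2$. Together with honesty, this yields

$$\mathbf P_f\{\#R\ge\beta k\}\ge\tfrac12-\beta=\alpha+\beta,\qquad\mathbf P_{f_S}\{R\cap S=\varnothing\}\ge1-\alpha\quad\text{for all }S.\tag{22}$$

*Step 3. Independence.* Let $\mathbf P^*_g$ refer to a Poisson process of intensity $2ng$. Compute $R$ from $n$ of its points, sampled without replacement, and set $R=\varnothing$ if there are fewer than $n$. The first inequality in (22) holds under $\mathbf P_f^*$ up to $o(1)$. The second holds under $\mathbf P^*_{g_S}$.

Put $A_i'=A_i\setminus\bigcup_{l\ne i}A_l$ and $h_S=f(1-\sum_{i\in S}\phi_i1_{A_i'})$. By (21), $g_S$ and $h_S$ differ only on a set of $F$-measure at most $p/k$. On that set, $(\sqrt{g_S}-\sqrt{h_S})^2\le\zeta^2f$. The Hellinger affinity of the two Poisson laws is thus

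$$\exp\Big\{-n\int(\sqrt{g_S}-\sqrt{h_S})^2\Big\}\ge\exp(-C\lambda/k)=1-o(1).$$

Hence $\mathbf P^*_{h_S}\{R\cap S=\varnothing\}\ge1-\alpha-o(1)$, uniformly in $S$.

The likelihood ratio of $\mathbf P^*_{h_S}$ to $\mathbf P^*_f$ is $\prod_{i\in S}\Lambda_i$, where

$$\Lambda_i=\exp\Big(2n\int_{A_i'}\phi_if\Big)\prod_{X\in A_i'}(1-\phi_i(X)).$$

Let $\mathbf E$ denote expectation under $\mathbf P_f^*$. The $\Lambda_i$ are then independent with mean 1, and

$$\mathbf E\Lambda_i^2=\exp\Big(2n\int_{A_i'}\phi_i^2f\Big),\qquad\mathbf E\Lambda_i^{-1}=\exp\Big(2n\int_{A_i'}\frac{\phi_i^2f}{1-\phi_i}\Big).$$

By (17) and (19), both are at most $\exp(4n\zeta^2C_0p)\le n^{1/(480d)}\le k^{1/16}$.

*Step 4. A sparse mixture.* Include each index in $S$ independently with probability $\pi=k^{-3/4}$. The mixture has likelihood ratio $\Lambda=\prod_i(1-\pi+\pi\Lambda_i)$. It satisfies $\mathbf E\Lambda=1$ and $\mathbf E\Lambda^2\le\exp(k\pi^2k^{1/16})=1+o(1)$, so $\mathbf E|\Lambda-1|=o(1)$. Averaging the coverage inequality over $S$ gives

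$$1-\alpha-o(1)\le\mathbf E(\Lambda Q)=\mathbf EQ+o(1),\qquad Q=\prod_{i\in R}\frac{1-\pi}{1-\pi+\pi\Lambda_i}\le1.\tag{23}$$

By Markov's inequality, $\mathbf P_f^*\{\Lambda_i<k^{-1/8}\}\le k^{-1/16}$. So, with probability $1-o(1)$, fewer than $\beta k/2$ indices have $\Lambda_i<k^{-1/8}$. If also $\#R\ge\beta k$, then

$$Q\le(1+k^{-7/8})^{-\beta k/2}=o(1).$$

By (22), $\mathbf EQ\le1-\alpha-\beta+o(1)$. This contradicts (23) for $n\ge n_0$, where $n_0$ does not depend on $j$ or $f$. Thus (20) holds.

*Step 5. Summing over scales.* Let $Z$ be the union of the $Z_j$ and the discarded null set. By (20),

$$\int_Z\omega\le\sum_{j\ge0}2^{-j}\min\{1,\,4^j\lambda n^{-5/6}\}\le C\lambda^{1/2}n^{-5/12}\le Cn^{-2/5}.$$

For $x\in T\setminus Z$, the event $L(x)\le f(x)-\kappa\omega(x)/2$ has probability at least $1/2$. The event $U(x)\ge f(x)$ has probability at least $1-\alpha$. This proves (9). On the event in (9), the integrand of $W_{T,\tau}$ at $x$ is at least $c\omega(x)$. Fubini's theorem gives (10), after decreasing $c$. ∎

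**A.6. *Proving Corollary 5.2.*** Suppose $f$ is differentiable at $x$ with $\nabla f(x)\ne0$. For small $\delta$, the chord of $M_{f(x)-\delta}(x)$ through $x$ along the gradient has length $O(\delta)$. By symmetry and convexity, no parallel chord is longer. The region lies in the bounded set $K_{f(x)/2}$, so its volume is $O(\delta)$. Hence $\liminf_n(n/\lambda)^{1/3}\omega_n(x)>0$, and Fatou's lemma gives

$$\liminf_n\,(n/\lambda)^{1/3}\int_T\omega_n>0.\tag{24}$$

The remainder in (10), applied to the steady points of $T$, is therefore negligible. So is the contribution of the complement of $\mathscr D(1/n)$ to $\mathbf E_fW_{T,\tau}(\gamma^-,\gamma^+)$, which is at most $(1+\tau|T|)/n$. Theorems 3.1, 4.1 and 5.1 now give the two equivalences. Case (b) follows from (24) and Corollary 4.2.

In case (a), let $x$ lie in the given open set, and let $h_1$ be the component of $h$ along $\nabla f(x)$. For small $h$,

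$$\min_\pm f(x\pm h)=f(x)-|\langle\nabla f(x),h\rangle|+\tfrac12h^{\top}\nabla^2f(x)h+o(\|h\|^2)\le f(x)-c_x(|h_1|+\|h\|^2),$$

with $c_x>0$. The region $M_{f(x)-\delta}(x)$ is convex and contains $x$, so for small $\delta$ it cannot leave the ball in which this bound holds. Its volume is therefore $O(\delta^{(d+1)/2})$, and $\liminf_n(n/\lambda)^{2/(d+5)}\omega_n(x)>0$. Fatou's lemma and (7) complete the proof. ∎

## REFERENCES

[1] BÁRÁNY, I. and LARMAN, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

[2] BASU, S., POLLACK, R. and ROY, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, Berlin.

[3] BOUCHERON, S., BOUSQUET, O. and LUGOSI, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM Probab. Statist.* **9** 323–375.

[4] CAI, T. T., LOW, M. G. and XIA, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

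[5] DATTA, A., MUKHERJEE, S. and SEN, B. (2024). Optimal confidence bands for shape-restricted regression in multidimensions. arXiv:2401.12753.

[6] DAVIES, P. L. and KOVAC, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32** 1093–1136.

[7] DONOHO, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16** 1390–1420.

[8] DÜMBGEN, L. (1998). New goodness-of-fit tests and their application to nonparametric confidence sets. *Ann. Statist.* **26** 288–314.

[9] DÜMBGEN, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9** 423–449.

[10] EWALD, G., LARMAN, D. G. and ROGERS, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** 1–20.

[11] GROEMER, H. (1974). On the mean value of the volume of a random polytope in a convex set. *Arch. Math.* **25** 86–90.

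[12] HARTIGAN, J. A. (1987). Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.* **82** 267–270.

[13] HENGARTNER, N. W. and STARK, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. *Ann. Statist.* **23** 525–550.

[14] INGSTER, YU. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **6** 47–69.

[15] KIM, A. K. H. and SAMWORTH, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44** 2756–2779.

[16] MACBEATH, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* **56** 269–293.

[17] MUKHERJEE, S., PATRA, R. K., JOHNSON, A. L. and MORITA, H. (2020). Least squares estimation of a quasiconvex regression function. arXiv:2003.04433.

[18] POLONIK, W. (1995). Measuring mass concentrations and estimating density contour clusters—an excess mass approach. *Ann. Statist.* **23** 855–881.

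[19] SCHNEIDER, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge Univ. Press.

[20] TUKEY, J. W. (1975). Mathematics and the picturing of data. In *Proceedings of the International Congress of Mathematicians (Vancouver, 1974)* **2** 523–531.

[21] WALTHER, G., ALI, A., SHEN, X. and BOYD, S. (2022). Confidence bands for a log-concave density. arXiv:2011.03668.
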